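# Selling Does Not Replace Splitting: Envy-Freeness up to $k$ Sales and Pareto Optimality Are Incompatible for Four Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adjusted Winner method achieves envy-freeness and Pareto optimality by splitting a resource. Bredereck, Sun, Briman, and Talmon propose selling resources instead, and ask whether the two guarantees can be recovered. We show that for four agents they cannot, even in a strongly relaxed form. For every $k$ and every $\alpha<1$, there is a four-agent additive instance in which every resource can be sold for at least an $\alpha$ fraction of its highest value, yet every Pareto-optimal plan leaves envy that survives the sale of any $k$ resources of the envied bundle.

The same construction applies to two other substitutes for splitting. For mixed divisible and indivisible goods, it gives four agents with positive values for whom no Pareto-optimal allocation is weakly envy-free for mixed goods. This answers a question of Bei et al. For outside subsidies, it gives, for every $k$, six agents for whom no allocation is Pareto optimal, envy-freeable, and envy-free up to $k$ goods.

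## 1 Introduction

The *Adjusted Winner* (AW) method [3] gives two agents with additive utilities a division that is equitable, envy-free, and Pareto optimal. If resources can be split, the last two properties can be achieved together for any number of agents [17]. Since many resources cannot be split, Bredereck et al. [4] let a mediator sell some of them and distribute the revenue. They single out Pareto optimality for future work, and ask whether selling can deliver it together with envy-freeness.

**The Most Favorable Market.** A negative answer says little if prices are poor or sales are forbidden. We therefore consider instances in which everything can be sold, at no cost and for almost its full value. Envy-free plans then exist, because the mediator can sell everything and divide the revenue equally. The question is whether some fair plan is also efficient.

**Envy up to a Few Sales.** Without money, one usually tolerates envy that disappears when one resource is removed from the envied bundle (EF1). This is compatible with Pareto optimality [6]. With a market, removal is too lenient: it allows one heir to keep the only asset of an estate, however well it would sell. Following an idea of Feige and Gafni [7], we replace the resource by its price instead. We allow $k$ such replacements, for an arbitrary $k$.

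**Other Substitutes for Splitting.** A mediator could also split only those resources that are naturally divisible [1], or bring in outside money [8]. Each approach has a standard fairness notion that can always be satisfied, and each raises the same question about efficiency.

**Our contributions.** One construction gives negative answers in all three settings, with additive utilities throughout.

- *Selling* (Theorem 1). For four agents, Pareto optimality is incompatible with envy-freeness up to $k$ sales. This holds for every $k$, and with prices arbitrarily close to the highest values.
- *Splitting only what is divisible* (Theorem 2). For four agents, four indivisible goods, and three divisible goods, Pareto optimality is incompatible with weak envy-freeness for mixed goods.
- *Subsidizing* (Theorem 3). For six agents and every $k$, Pareto optimality, envy-freeability, and envy-freeness up to $k$ goods cannot all be guaranteed, although any two of them can.

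Proposition 1 shows that the first impossibility disappears for two agents, for unboundedly many sales, and when removal replaces selling.

## 2 Related Work

**Resource Sale.** Karp et al. [9] and Bilò et al. [2] study the welfare of envy-free divisions that use sales. Bredereck et al. [4] optimize equitability for two agents under a selling budget. Feige and Gafni [7] adapt share-based and envy-based fairness notions to optional selling and prove existence results for them.

**Mixed Goods.** Bei et al. [1] introduced envy-freeness for mixed goods (EFM) and proved that it can always be met. They showed that it conflicts with *fractional* Pareto optimality. They also showed a conflict with ordinary Pareto optimality when part of the divisible resource is worthless to an agent. Weak EFM removes this second obstacle, and its compatibility with Pareto optimality was left open; see also the survey [11].

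**Subsidies.** Halpern and Shah [8] characterized the allocations that payments can make envy-free. These include the maximizers of total utility, which are Pareto optimal. Brustle et al. [5] showed that some such allocation is EF1 and needs only small payments. Lu et al. [12] extend the payment bound to mixtures of goods and chores, and Narayan et al. [16] obtain approximate welfare guarantees.

**Impossibility Results.** Non-convexity is a classical obstacle to exact envy-freeness with efficiency [17], including for indivisible goods and money under general preferences [15]. More recently, EF1 was shown to conflict with Pareto optimality for submodular utilities [13], and the inefficiency of envy-freeness up to *any* good was studied in [14]. Our construction follows the classical idea of crossing two utility frontiers. It also borrows a device from the maximin-share counterexamples of Kurokawa et al. [10]: perturbing a common valuation that has very few balanced partitions.

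## 3 Preliminaries

### 3.1 Framework

We use the DSIRS framework of [4], extended to $n$ agents.

**Definition 1 (Instance and plan).** An *instance* consists of a finite set $R$ of indivisible resources, additive utilities $u_1,\dots,u_n$, an additive price function $p$, an additive selling cost $c$, and a budget $B$. All numbers are nonnegative integers, the totals $u_i(R)$ are equal, and $p(r)\le\max_i u_i(r)$ for all $r$.

A *plan* is a partition $\langle S_0,S_1,\dots,S_n\rangle$ of $R$ with $c(S_0)\le B$, together with payments $m_i\ge0$ that sum to $p(S_0)$. The resources in $S_0$ are sold, and the *welfare* of Agent $i$ is $W_i=u_i(S_i)+m_i$.

Sales are *free* if $c\equiv0$. The instance has *recovery rate* at least $\alpha$ if $p(r)\ge\alpha\max_i u_i(r)$ for all $r$. A plan is *Pareto optimal* if no plan is at least as good for every agent and better for one.

*Remark.* In [4] the revenue is divided so as to balance welfare. Since our concern is envy, we allow any division. Agent-specific conversion rates for money, as suggested in [4], include our setting as the case where all rates equal one.

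**Definition 2 (Envy-freeness up to $k$ sales).** A plan is *envy-free up to $k$ sales* if for all agents $i,j$ there is a set $T\subseteq S_j$ with $|T|\le k$ and
$$W_i\ \ge\ u_i(S_j\setminus T)+p(T)+m_j .$$

The definition is deliberately permissive. The set $T$ may depend on both agents, and envy is tolerated even toward an agent who holds money.

### 3.2 Fairness Analysis

We first record what can be guaranteed. Part (a) is a short consequence of a theorem in [7], and part (c) is the argument of [6].

**Proposition 1.**

*(a) With two agents and free sales, some Pareto-optimal plan is envy-free up to one sale.*

*(b) With any number of agents and free sales, some Pareto-optimal plan is envy-free up to $|R|$ sales.*

*(c) With any number of agents and any budget, suppose that some plan gives everyone positive welfare. Then a plan maximizing $\prod_iW_i$ is Pareto optimal, and any envy in it disappears when one resource is removed from the envied bundle.*

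*Proof.* (a) Let $\mu_i$ be the maximum, over all plans, of $\min_j(u_i(S_j)+m_j)$. For two agents, some plan has $W_i\ge\mu_i$ for both [7, Theorem 1]. By compactness, so does some Pareto-optimal plan.

Suppose that this plan violates Definition 2 for $i,j$ with $k=1$. If $m_j>0$, move a little money to $i$. Otherwise, choose $r\in S_j$ with $u_i(r)>0$. If $p(r)=0$, move $r$ to $i$. If $p(r)>0$, sell $r$ and give a little of the revenue to $i$ and the rest to $j$. In each case Agent $i$ values both new shares above $W_i$, contradicting $W_i\ge\mu_i$.

(b) Take a leximin plan, which is Pareto optimal. Then $W_j\ge p(S_j)+m_j$, since Agent $j$ could sell her bundle. If $W_i<p(S_j)+m_j$, sell $S_j$ and pass a little of $j$'s money to $i$. Both agents end above $W_i$, a leximin improvement. Hence $T=S_j$ always works.

(c) Pareto optimality is immediate. Fix $i\ne j$. If $m_j>0$, then $W_j\le W_i$, since otherwise moving money would raise the product. In particular, there is no envy if $u_i(S_j)=0$.

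Otherwise, among the resources of $S_j$ that $i$ values, choose $r$ maximizing $\lambda=u_i(r)/u_j(r)$. This ratio is finite by Pareto optimality. Moving $r$ to $i$ does not raise the product, so $\lambda(W_j-u_j(r))\le W_i$. Now $u_i(S_j\setminus\{r\})+m_j$ is at most $\lambda(W_j-u_j(r))$ if $\lambda\ge1$ or $m_j=0$. In the remaining case it is at most $W_j\le W_i$. ∎

## 4 Two Crossing Frontiers

The construction has two sets $X$ and $Y$ of large resources, and three divisible assets. In a nearly fair division, efficiency forces Agents 3 and 4 to take exactly one of the two sets. Agents 1 and 2 then share the other. Fairness makes Agent 1 the better off of the two when they share $X$, and prevents such an advantage when they share $Y$. The assets are chosen so that it is cheaper to favor Agent 1 using $Y$, and cheaper not to favor her using $X$.

### 4.1 The Construction

Fix an integer $K\ge1$ and put
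$$Q=10K^2,\qquad M=100K^2,\qquad \theta=KM+Q .$$
Let $\tau$ be the reciprocal of an integer that is sufficiently large in terms of $K$. Constants hidden in $O(\cdot)$ depend only on $K$.

**Large Resources.** The sets $X$ and $Y$ have $2K$ resources each.

- $X$ has $2K-1$ resources of price $M+(2K+1)$ and one of price $M-(2K-1)(2K+1)$.
- $Y$ has $2K-1$ resources of price $M+1$ and one of price $M-(2K-1)$.

Thus $p(X)=p(Y)=2KM$. Any division of $X$ into two sets of size $K$ gives a *light half* of price $KM-(2K^2+K)$ and a *heavy half* of price $KM+(2K^2+K)$. For $Y$, the two prices are $KM-K$ and $KM+K$.

**Lemma 1.** *The only subsets of $X\cup Y$ of price $2KM$ are $X$ and $Y$. A subset of price at most $\theta+1$ has at most $K$ elements.*

*Proof.* Write $p(S)=M|S|+s(S)$. Then $|s(S)|\le(2K-1)(2K+2)\le6K^2$. A set with more than $K$ elements therefore has price at least $(K+1)M-6K^2>\theta+1$.

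If $p(S)=2KM$, then $|S|=2K$ and $s(S)=0$. The number $s(S\cap X)$ is a multiple of $2K+1$, while $|s(S\cap Y)|\le2K-1$. So both vanish. It follows that $S\cap X\in\{\emptyset,X\}$ and $S\cap Y\in\{\emptyset,Y\}$. ∎

**Assets and Utilities.** There are three divisible assets, each of price $1$ per unit. Put
$$q=K^2+K+2K\tau^2,\qquad Q_1=Q+q,\qquad Q_2=Q-q .$$
The supplies and values are as follows, with asset values given per unit.

| | $r\in X$ | $r\in Y$ | Asset I | Asset II | Asset III |
|---|---|---|---|---|---|
| Supply | | | $Q_1$ | $Q_2$ | $2Q$ |
| Agent 1 | $p(r)+9\tau^2$ | $p(r)+\tau^2$ | $1+\tau^3$ | $1$ | $1$ |
| Agent 2 | $p(r)+\tau^2$ | $p(r)+9\tau^2$ | $1$ | $1+\tau^3$ | $1$ |
| Agents 3, 4 | $(1+\tau)p(r)$ | $(1+\tau)p(r)$ | $1$ | $1$ | $1+2\tau$ |

For $L\subseteq X\cup Y$, let $d_i(L)$ be Agent $i$'s value for $L$ minus its price. Each agent has one *favorite* asset, which she values at $1+\kappa_i$ per unit. Here $\kappa_1=\kappa_2=\tau^3$ and $\kappa_3=\kappa_4=2\tau$. To her, the other assets are the same as money.

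The next definition lets us treat the three settings together.

**Definition 3 (State).** A *state* gives each Agent $i\in\{1,2,3,4\}$ a set $L_i\subseteq X\cup Y$, a liquid amount $\ell_i\ge0$, and a part $f_i\in[0,\ell_i]$ of that amount held in her favorite asset. The sets are disjoint, and
$$f_1\le Q_1,\qquad f_2\le Q_2,\qquad f_3+f_4\le2Q .$$
The *expenditure*, *surplus*, and *utility* of Agent $i$ are
$$e_i=p(L_i)+\ell_i,\qquad \sigma_i=d_i(L_i)+\kappa_if_i,\qquad U_i=e_i+\sigma_i .$$
The state is *complete* if the sets $L_i$ cover $X\cup Y$.

In every state, $0\le\sigma_i=O(\tau)$ for all $i$, and $\sig_1+\sigma_2=O(\tau^2)$, where $\sig_1$ denotes $\sigma_1$.

### 4.2 Every Nearly Fair State Is Wasteful

**Lemma 2.** *Suppose that a state satisfies:*

*(i) $|e_i-\theta|\le1/10$ for all $i$;*

*(ii) $U_1\ge e_2+d_1(L_2)-K\tau^2$;*

*(iii) $U_2\ge e_1-K\tau^2$.*

*Then some complete state has the same four utilities and a total expenditure that is smaller by at least $\tau^5$.*

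*Proof.* For fixed utilities, lowering total expenditure is the same as raising total surplus. We compare the given state with two standard ones.

**(A) Standard states.** For $Z\in\{X,Y\}$ and $e'\in[\theta-1,\theta+1]^4$, define the *standard state of type $Z$* as follows. Agent 1 receives a light half of $Z$, and Agent 2 receives the heavy half. Agents 3 and 4 each receive a half of the other set. Let $\ell'_i=e'_i-p(L'_i)$, which is at least $Q-1-3K^2>0$. Finally, let
$$f'_1=\min\{\ell'_1,Q_1\},\quad f'_2=\min\{\ell'_2,Q_2\},\quad (f'_3,f'_4)=\min\Big\{1,\frac{2Q}{\ell'_3+\ell'_4}\Big\}\,(\ell'_3,\ell'_4).$$
This state is complete. Its surplus vector $\sigma'(e')$ is continuous in $e'$ and of size $O(\tau)$.

By (i), $|U_i-\theta|\le1/9$. Hence $e'\mapsto U-\sigma'(e')$ maps the cube into itself and has a fixed point by Brouwer's theorem. For each type, we thus obtain a standard state with exactly the utilities $U_i$. Its expenditures satisfy $|e'_i-\theta|\le1/8$. Fix these two states.

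**(B) Agents 3 and 4 hold $X$ or $Y$.** Let $L=L_3\cup L_4$ and $E=e_3+e_4$. Then
$$\sigma_3+\sigma_4\ \le\ \tau\big[\,p(L)+2\min\{E-p(L),\,2Q\}\,\big], \tag{1}$$
and equality holds in standard states. At $E=2\theta$, the bracket equals
$$2KM+4Q-|p(L)-2KM| .$$
Changing $E$ by $x$ changes the bracket by at most $2|x|$.

In either standard state, the bracket is therefore at least $2KM+4Q-1/2$. If $L\notin\{X,Y\}$, then Lemma 1 and the integrality of prices bound it in the given state by $2KM+4Q-1+2/5$. Either standard state then has more total surplus, by at least $\tau/10-O(\tau^2)\ge\tau^5$, and we are done.

So assume $L\in\{X,Y\}$. By (1),
$$U_3+U_4\le F(E):=E+\tau\big[\,2KM+2\min\{E-2KM,\,2Q\}\,\big],$$
with equality in standard states. As $F$ is strictly increasing, Agents 3 and 4 together spend no more in either standard state than in the given one. It remains to show that one of the standard states raises $\sigma_1+\sigma_2$ by at least $\tau^5$.

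**(C) Agents 1 and 2 hold all of the other set.** Let $Z=(X\cup Y)\setminus L$. By (i) and Lemma 1, Agents 1 and 2 hold at most $K$ resources of $Z$ each. If some resource of $Z$ is unassigned, then
$$\sigma_1+\sigma_2\le(10K-1)\tau^2+O(\tau^3).$$
In a standard state this sum is at least $10K\tau^2$, so we are done.

So assume that $L_1$ and $L_2$ are complementary halves of $Z$. In each of the three states,
$$\sigma_1+\sigma_2=10K\tau^2+\tau^3(2Q-h),\qquad\text{where } h=2Q-f_1-f_2 .$$
We call $h$ the *shortfall*. It satisfies
$$h\ \ge\ \max\{Q_1-\ell_1,0\}+\max\{Q_2-\ell_2,0\}, \tag{2}$$
with equality in standard states. It now suffices to lower the shortfall by $\tau^2$.

**(D) The two shortfalls.** For $i=1,2$, every state satisfies
$$\ell_i=U_i-p(L_i)-d_i(L_i)+O(\tau^3).$$
Consider any of our three states in which Agent 1 holds the light half.

If Agents 1 and 2 share $X$, then $\ell_1>Q_1$ and $\ell_2<Q_2$. Up to $O(\tau^3)$, the right-hand side of (2) equals
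$$h_X:=Q_2-\big(U_2-KM-2K^2-K-K\tau^2\big)=K^2+\theta-U_2-K\tau^2 .$$

If they share $Y$, then $\ell_1<Q_1$ and $\ell_2>Q_2$. Up to $O(\tau^3)$, it equals
$$h_Y:=Q_1-\big(U_1-KM+K-K\tau^2\big)=K^2+\theta-U_1+3K\tau^2 .$$

The two standard states thus have shortfalls $h_X+O(\tau^3)$ and $h_Y+O(\tau^3)$, and
$$h_X-h_Y=U_1-U_2-4K\tau^2 . \tag{3}$$

**(E) Fairness selects the larger shortfall.** There are three cases for the given state.

- *Agent 1 holds the heavy half.* Then $\ell_1\le Q-K+1/10$. By (2), $h\ge K^2+2K-1/10\ge h_X+1$.
- *Agent 1 holds the light half of $X$.* Then $d_1(L_2)=9K\tau^2$ and $e_2=U_2-K\tau^2+O(\tau^3)$. Condition (ii) gives $U_1-U_2\ge7K\tau^2-O(\tau^3)$. By (2) and (3), $h\ge h_Y+3K\tau^2-O(\tau^3)$.
- *Agent 1 holds the light half of $Y$.* Then $e_1=U_1-K\tau^2+O(\tau^3)$. Condition (iii) gives $U_1-U_2\le2K\tau^2+O(\tau^3)$. By (2) and (3), $h\ge h_X+2K\tau^2-O(\tau^3)$.

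In each case, one of the standard states lowers the shortfall by at least $\tau^2$. ∎

## 5 Three Impossibility Theorems

In Sections 5.1 and 5.3, we replace each asset by indivisible *pieces* of price $\rho=\tau^6$, with values scaled proportionally. All asset supplies and all prices of large resources are multiples of $\rho$.

### 5.1 Selling

**Theorem 1.** *For every integer $k\ge1$ and every $\alpha<1$, there is an instance with four agents, free sales, and recovery rate at least $\alpha$ in which no Pareto-optimal plan is envy-free up to $k$ sales. Indeed, for every plan that is envy-free up to $k$ sales, another plan is strictly better for all four agents.*

*Proof.* Let $K=12k$. The resources are $X\cup Y$, the pieces, and one more resource $z$, whose only purpose is to equalize the utility totals.

Let $V_i$ be Agent $i$'s value for all resources other than $z$. Set
$$u_i(z)=\max_jV_j-V_i,\qquad p(z)=\max_iu_i(z).$$
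We have $V_i=4\theta+O(\tau)$ for all $i$. The smallest total is $V_2$, and $V_1-V_2=2q\tau^3$. Hence
$$p(z)=u_2(z)=O(\tau),\qquad u_1(z)=p(z)-O(\tau^3).$$
Every agent values every other resource at no less than its price. The recovery rate is at least $1/(1+2\tau)$, which exceeds $\alpha$ for small $\tau$. Multiplying all numbers by $\tau^{-9}$ makes them integers; we work with the unscaled numbers.

Consider a plan that is envy-free up to $k$ sales. It defines a state: $L_i$ is the set of Agent $i$'s large resources, $\ell_i$ is her payment plus the price of her other resources, and $f_i$ is the price of her favorite pieces. Then $W_i\le U_i$ and $\sum_ie_i=p(R)=4\theta+O(\tau)$.

By Definition 2, for all $i,j$ there is a set $T$ of at most $k$ resources with
$$U_i\ \ge\ e_j+\sum_{r\in S_j\setminus T}\big(u_i(r)-p(r)\big). \tag{4}$$
Only $z$ can contribute a negative term. So $e_i\ge e_j-O(\tau)$ for all $i,j$, which gives (i). For $i=2$ no term is negative, which gives (iii). For $i=1$ and $j=2$, the sum in (4) is at least $d_1(L_2)-9k\tau^2-O(\tau^3)$, which gives (ii).

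Lemma 2 provides a complete state $(L'_i,\ell'_i,f'_i)$ with utilities $U_i$ and total expenditure at most $p(R)-\tau^5$. Give Agent $i$ the set $L'_i$ and $\lfloor f'_i/\rho\rfloor$ of her favorite pieces, and sell everything else. The revenue suffices to raise each agent's liquid amount to at least $\ell'_i+\tau^5/4$. Her welfare is then at least
$$U_i+\tau^5/4-\kappa_i\rho\ >\ U_i\ \ge\ W_i .\qquad∎$$

### 5.2 Splitting Only What Is Divisible

Here there are no sales, and some goods are divisible. An allocation distributes all goods. It is *EFM* [1] if no agent envies a bundle that contains a positive amount of a divisible good, and any envy toward another bundle disappears when one good is removed from it. *Weak EFM* imposes the first requirement only on agents who value the divisible part of the bundle positively. The two notions coincide when all values are positive.

**Theorem 2.** *There is an instance with four agents, four indivisible goods, three homogeneous divisible goods, and positive additive utilities in which no weak EFM allocation is Pareto optimal. Indeed, every weak EFM allocation can be strictly improved for all four agents without splitting an indivisible good.*

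*Proof.* Use the construction with $K=1$ and keep the assets divisible. The indivisible goods have prices $97,99,101,103$, and the assets have total supply $40$. Prices now serve only for bookkeeping.

Consider an EFM allocation. If some agent has no indivisible good, then her utility is below $41$ and another agent has at least two. After one removal, she still values that agent's bundle at $97$ or more, a contradiction. So every agent has exactly one indivisible good.

Some agent holds at least $10$ units of assets, and everyone values her bundle at $107$ or more. An agent without assets has utility below $104$ and would envy her. Hence every agent holds assets, and the allocation is exactly envy-free.

The corresponding state satisfies $U_i\ge e_j+d_i(L_j)$ for all $i,j$, and $\sum_ie_i=4\theta$. Conditions (i)–(iii) follow. Lemma 2 gives a complete state with the same utilities and $\sum_i\ell'_i\le4Q-\tau^5$.

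Give Agent $i$ the set $L'_i$ and $f'_i$ units of her favorite asset. Distribute the remaining assets so that she holds at least $\ell'_i+\tau^5/4$ units in total. Every agent strictly gains. ∎

### 5.3 Subsidizing

Here all goods are indivisible, and all are allocated. An allocation $(A_i)$ is *envy-freeable* if there are payments $m_i\ge0$ with $u_i(A_i)+m_i\ge u_i(A_j)+m_j$ for all $i,j$. It is *EF$k$* if any envy, measured without payments, disappears when at most $k$ goods are removed from the envied bundle. Pareto optimality refers to reallocations of the goods alone.

**Theorem 3.** *For every integer $k\ge1$, there is an instance with six agents and positive additive utilities, not normalized to equal totals, in which no allocation is simultaneously Pareto optimal, envy-freeable, and EF$k$.*

*Proof.* Two additional agents will play the part of the market. Let $K=12k$. The goods are $X\cup Y$, the pieces of the three assets, and $2\theta/\rho$ *neutral* pieces of price $\rho$. Their total price is $6\theta$.

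Define base utilities $v_i$ as follows.

- Agents 1–4 are as in Section 4.1, and they value neutral pieces at their price.
- Agent 0 values every good at its price.
- Agent 5 values every piece at its price and every large resource $r$ at $p(r)+\rho$.

Each agent's base value for all goods is at most $7\theta$. With $\beta=7\theta/\rho$, the actual utilities are $u_0=\beta^2v_0$, $u_1=\beta v_1$, and $u_i=v_i$ for $i\ge2$. This scaling affects neither Pareto optimality nor EF$k$.

Suppose that $(A_i)$ has all three properties. Let $e_i=p(A_i)$, so that $v_i(A_i)=e_i+O(\tau)$.

**(A) Consequences of envy-freeability.** Adding the two payment inequalities for a pair $i,j$ gives
$$u_i(A_j)-u_i(A_i)\le u_j(A_j)-u_j(A_i).$$
By the choice of $\beta$,
$$e_j\le e_0+\rho\ \text{ for all } j,\qquad v_1(A_2)\le v_1(A_1)+\rho . \tag{5}$$

**(B) Agent 0 holds only pieces.** Every price is below $2M$, so EF$k$ gives $v_i(A_i)\ge e_0-2kM$ for all $i$. Some agent has $e_i\le\theta$, and hence $e_0\le\theta+2kM+1$.

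The neutral pieces outside $A_0$ therefore have total price at least $\theta-2kM-1\ge10kM$. One of the other five agents holds neutral pieces of total price at least $2M$. If Agent 0 held a large resource, she could exchange it with this agent for neutral pieces of the same price. Agent 0 would be indifferent and the other agent would gain, contradicting Pareto optimality.

**(C) The conditions of Lemma 2.** By (B), EF$k$, and (5), all agents $i,j$ satisfy
$$v_i(A_i)\ \ge\ e_0-k\rho\ \ge\ e_j-(k+1)\rho .$$
So all six numbers $e_i$ equal $\theta+O(\tau)$. The bundles of Agents 1–4 form a state with $U_i=v_i(A_i)$, and we have just verified (i) and (iii). Condition (ii) follows from (5).

**(D) A Pareto improvement.** Take the complete state given by Lemma 2. Give Agent $i\in\{1,2,3,4\}$ the set $L'_i$ and $\lfloor f'_i/\rho\rfloor$ favorite pieces. Then add arbitrary pieces until she has $\lceil\ell'_i/\rho\rceil+1$ pieces in total. Her base utility is at least $U_i+\rho-\kappa_i\rho>U_i$.

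The remaining pieces have total price at least $e_0+e_5+\tau^5-8\rho$. Give Agent 0 pieces of total price $e_0$, and give the rest to Agent 5. Since
$$v_5(A_5)\le e_5+4K\rho<e_5+\tau^5-8\rho,$$
Agent 5 also gains. This contradicts Pareto optimality. ∎

## 6 Outlook

With four agents, no fixed number of hypothetical sales reconciles envy-freeness with Pareto optimality, even in a nearly perfect market. The same obstruction arises for mixed goods and, with six agents, for subsidies.

These results concern exact Pareto optimality, and the improvements we construct are small. Some such limitation is unavoidable in Theorem 1: at recovery rate $\alpha$, selling everything already yields an $\alpha$ fraction of the maximum total welfare.

Three questions remain open.

1. With three agents and free sales, is there a constant $k$ for which some Pareto-optimal plan is always envy-free up to $k$ sales?
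2. Is EFM compatible with Pareto optimality when the only divisible good is money? Theorem 2 uses three divisible goods.
3. Can a Pareto-optimal allocation always be made envy-free by paying each agent at most the largest value of a single good? Theorem 3 does not decide this, because it measures envy by the number of goods and not by their value.
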